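# Active Learning Via Regression: Correct Signs Are Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active binary classification with a convex class of regression functions that need not contain the conditional label probability. Aiyer, Ganju, Sridharan and Sriraman obtain label savings under two conditions on the least squares fit over every query region: it has the Bayes sign, and it keeps a prescribed margin from the decision threshold. Their bounds grow with the inverse square of that margin. We show that the second condition can be deleted for classes of finite pseudo dimension $d$ and nonatomic marginals. Under sign agreement alone, and without knowing the noise level, one algorithm attains the excess risk rates of the realizable case. It uses $\tilde{\mathcal O}(d^2/\gamma^2)$ labels under Massart noise and has the realizable label exponent under Tsybakov noise. A second algorithm, based on weighted least squares, is oracle efficient and has the same guarantees with a larger polynomial in $d$.

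## 1. Introduction

Let $\mathcal D$ be an unknown distribution on $\mathcal X\times\{0,1\}$ and let $\eta(x)=\mathbb P[Y=1\mid X=x]$. An active learner sees a stream of $n$ i.i.d. instances and decides which labels to request. It seeks a classifier whose excess risk $\mathcal E_{0\text{-}1}$ over the Bayes classifier is small, while keeping the number $N_n$ of requests small.

Knowing that the Bayes classifier lies in a simple class does not ensure any savings. Even noiseless halfplanes can require order $1/\epsilon$ labels to reach error $\epsilon$ (Dasgupta (2004)). Guarantees for classes of classifiers therefore involve a disagreement coefficient or star number, which can be unbounded (Hanneke and Yang (2015)). Regression offers a way around this obstacle, because the values of a fitted function carry information that its signs do not. Most analyses of regression and other surrogate methods assume realizability, which for the squared loss means that the class $\mathcal F\subseteq[0,1]^{\mathcal X}$ contains $\eta$ (Krishnamurthy et al. (2019); Hanneke and Yang (2019); Zhu and Nowak (2022); Sekhari et al. (2023)). Zhu and Nowak also allow misspecification up to the target accuracy.

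The closest work to ours is that of Aiyer et al., extended to multiclass surrogate losses in Ganju et al. (2025). They take $\mathcal F$ convex and make two assumptions about the best fit on every region $Q\subseteq\mathcal X$. It must induce the Bayes classifier, and its distance from $\frac12$ must be at least $\psi(|\eta-\frac12|)$ for a nondecreasing function $\psi$. For each $\gamma>0$, their main result (Theorem 14 of Aiyer et al.) gives

$$
\mathcal E_{0\text{-}1}\le\tilde{\mathcal O}\Big(\frac{\mathsf{comp}}{n}\sup_{a>\gamma}\frac{a}{\psi^2(a)}+\mathbb P\big[|\eta-\tfrac12|\le\gamma\big]\Big),\qquad
N_n\le\tilde{\mathcal O}\Big(\frac{\mathsf{comp}\cdot\theta(\mathcal F,\psi(\gamma))}{\psi^2(\gamma)}+n\,\mathbb P\big[|\eta-\tfrac12|\le\gamma\big]\Big).\tag{1}
$$

Here $\theta$ is the value function disagreement coefficient and $\mathsf{comp}/n$ is the regression rate. For pseudo dimension $d$, one has $\mathsf{comp}=\tilde{\mathcal O}(d)$.

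The margin assumption is demanding. A region may give almost no weight to some of its points, and a misspecified fit has little reason to be confident at those points. Example 1 below is a linear problem in which every fit has the correct signs and yet (1) is vacuous.

In this paper, we remove the margin assumption. For convex classes of pseudo dimension $d$ and nonatomic marginals, we prove from the sign assumption alone that

$$
\mathcal E_{0\text{-}1}\le\tilde{\mathcal O}\Big(\frac{d}{n\gamma}+\gamma\,\mathbb P\big[|\eta-\tfrac12|\le\gamma\big]\Big),\qquad
N_n\le\tilde{\mathcal O}\Big(\frac{d^2}{\gamma^2}+n\,\mathbb P\big[|\eta-\tfrac12|\le\gamma\big]\Big).
$$

If a margin does hold, the same algorithm also recovers (1) with $\mathsf{comp}=\tilde{\mathcal O}(d)$, and the new bounds can be much smaller. For example, take $\psi(a)=a^\kappa$ with $\kappa>1$ and Tsybakov exponent $\beta$. The label complexity then falls from the $\epsilon^{-2\kappa/(\beta+1)}$ given by Ganju et al. (2025) to $\epsilon^{-2/(\beta+1)}$. This algorithm is not known to be computationally efficient, so we also give an oracle-efficient version with a larger power of $d$.

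We keep the epochs, nested query regions and piecewise output of Aiyer et al., and replace their rule for deciding that a label is known. Our analysis uses an exchangeability argument of the kind used for inference dimension by Kane et al. (2017), and a fixed point related to those of Tyler (1987) and Forster (2002). The efficient version repeatedly applies a Forster transform and removes points of large normalized margin, as in Hopkins et al. (2020) and Diakonikolas et al. (2021).

### 1.1. Preliminary Definitions

We center everything at the decision threshold. Put $\mathcal G=\mathcal F-\frac12$ and $u=\eta-\frac12$, and let labels take values $y\in\{\pm\frac12\}$. Let $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ otherwise. A classifier $\sigma:\mathcal X\to\{\pm1\}$ has excess risk

$$\mathcal E_{0\text{-}1}(\sigma)=2\,\mathbb E\big[|u|\,\mathbb 1\{\sigma\ne\operatorname{sgn}u\}\big].$$

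Let $\Delta$ be the set of $x$ at which $\operatorname{sgn}g(x)$ takes both values as $g$ ranges over $\mathcal G$. For $\gamma\in(0,\frac12]$, write

$$P_\gamma=\mathbb P\big[x\in\Delta,\ |u(x)|\le\gamma\big].$$

**Definition 1 (Pseudo Dimension)** *$\mathrm{Pdim}(\mathcal F)$ is the VC dimension of the sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$.*

**Definition 2 (Value Function Disagreement Coefficient, Foster et al. (2020))** *With the supremum over distributions $\nu$ on $\mathcal X$, $f_0\in\mathcal F$, $a>t$ and $\varepsilon>0$,*

$$\theta(\mathcal F,t)=1\vee\sup\frac{a^2}{\varepsilon^2}\,\mathbb P_{x\sim\nu}\Big[\exists f\in\mathcal F:\ |f(x)-f_0(x)|>a,\ \|f-f_0\|_{L_2(\nu)}\le\varepsilon\Big].$$

Throughout, $n\ge2$ and $\mathcal F$ is convex with $1\le d=\mathrm{Pdim}(\mathcal F)<\infty$. We take $\mathcal F$ closed under uniform limits, since passing to the closure changes neither $d$, $\theta$ nor the best fits. Measurability is understood with respect to completed measures. On a sequence $x_1,\dots,x_m$, we identify a function $g$ with the vector of values $g_i=g(x_i)$, and $\|\cdot\|$ is the unnormalized Euclidean norm.

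## 2. Regression Under Sign Agreement

For a set $Q$ of positive mass, let $\mathcal D_Q$ be $\mathcal D$ conditioned on $x\in Q$. Let $g_Q$ minimize $\mathbb E_{\mathcal D_Q}(g(x)-y)^2$ over $\mathcal G$, and put $g^*=g_{\mathcal X}$. Assumption 13 of Aiyer et al. consists of the following two parts.

**Assumption 3 (Sign Agreement)** *For every $Q$ of positive mass, $\operatorname{sgn}g_Q=\operatorname{sgn}u$ almost surely on $Q$.*

**Assumption 4 (Margin)** *There is a nondecreasing $\psi:[0,\frac12]\to[0,\frac12]$ such that, for every such $Q$, $|g_Q|\ge\psi(|u|)$ almost surely on $Q$.*

From now on, Assumption 3 is in force and the marginal $\mathcal D_{\mathcal X}$ is nonatomic. Assumption 4 appears only in comparisons with (1). A marginal with atoms is also covered if sign agreement holds for randomized query rules, since we can append an independent uniform coordinate to $x$.

**Example 1 (Correct signs with no margin)** Let $\mathcal X$ be the unit sphere of $\mathbb R^d$ with $d\ge2$, and let $\mathcal G=\{x\mapsto\gamma\langle w,x\rangle:\|w\|\le1\}$. Let $C$ be an unknown rotation of the nonnegative orthant. Take any nonatomic marginal with support $(C\cup-C)\cap\mathcal X$, and let $u=\pm\gamma$ on $\pm C$.

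The parameter $w$ of $g_Q$ satisfies $\mathbb E_{\mathcal D_Q}[(u-g_Q)x]=\lambda w$ for some $\lambda\ge0$. The integrand lies in $C\setminus\{0\}$ almost surely. Hence $w\in C\setminus\{0\}$ and $ug_Q\ge0$. Let $a$ be the contribution of $\{g_Q=0\}$ to this expectation. Both $a$ and $\lambda w-a$ lie in $C$, so $0=\langle\lambda w,a\rangle\ge\|a\|^2$. Thus $Q\cap\{g_Q=0\}$ is null, and Assumption 3 holds.

Now let $e_1,e_2$ be two unit edge vectors of $C$. Form $Q$ from a small neighborhood of $e_1$ and a neighborhood of $e_2$ of far smaller mass. Then $w$ is arbitrarily close to $e_1$, so $|g_Q|$ is arbitrarily small near $e_2$. This forces $\psi(\gamma)=0$, and both bounds in (1) are vacuous at every threshold. Theorem 8 gives $\tilde{\mathcal O}(d^2/\gamma^2)$ labels.

We first record a standard consequence of convexity.

**Lemma 5** *The span of $\mathcal G-\mathcal G$ has dimension at most $d$. Consequently $\mathcal G=\{\langle w,\phi(\cdot)\rangle:w\in K\}$ for a bounded map $\phi:\mathcal X\to\mathbb R^{d+1}$ and a compact convex set $K$.*

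**Proof** If the span has dimension at least $k$, then evaluation at some $k$ points maps it onto $\mathbb R^k$. The image of $\mathcal G$ is convex with full affine hull, so it contains a cube. The thresholds at the center of the cube are shattered, and therefore $k\le d$. For the coordinates of $\phi$, take one element of $\mathcal G$ and a basis of the span, padded with zeros if necessary. ■

Say that $g$ is *between* $f$ and $v$ if each $g_i$ lies in the closed interval with endpoints $f_i$ and $v_i$. The next lemma says that any function in the class can be given correct signs by moving all its values toward the truth. This resembles the notion of a nonfit in regression depth (Rousseeuw and Hubert (1999)).

**Lemma 6** *There is a set $\mathcal X_0$ of probability one on which $\operatorname{sgn}g^*=\operatorname{sgn}u$, such that the following hold for all $x_1,\dots,x_m\in\mathcal X_0$.*

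1. *If $g$ minimizes $\sum_i\mu_i(g_i-u_i)^2$ over $\mathcal G$, where all $\mu_i>0$, then $g_iu_i\ge0$ for all $i$. Under Assumption 4, also $|g_i|\ge\psi(a)$ whenever $0\le a<|u_i|$.*
2. *For every $f\in\mathcal G$, some $g\in\mathcal G$ between $f$ and $u$ has $g_iu_i\ge0$ for all $i$.*

**Proof** Let $\mathcal X_0$ consist of the points at which $\operatorname{sgn}g^*=\operatorname{sgn}u$ and $(\phi,u)$ lies in the support of its law.

For the first part, fix $\varepsilon>0$. By nonatomicity, there are disjoint sets $O_i$ with positive masses proportional to $\mu_i$, such that on $O_i$ the pair $(\phi,u)$ is within $\varepsilon$ of its value at $x_i$. Put $Q=\bigcup_iO_i$. As $\varepsilon\to0$, the function $w\mapsto\mathbb E_{\mathcal D_Q}(\langle w,\phi\rangle-u)^2$ converges uniformly on $K$ to a positive multiple of the weighted loss. A subsequence of the fits $g_Q$ therefore converges to a minimizer of that loss. The inequalities assumed on $O_i$ give the claimed ones in the limit. By strict convexity, all minimizers have the same values at the $x_i$.

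For the second part, let $I_i$ be the interval with endpoints $f_i,u_i$, and put $\ell_i(t)=(t-u_i)^2+\lambda\operatorname{dist}(t,I_i)^2$. Let $g^\lambda$ minimize $\sum_i\ell_i(g_i)$ over $\mathcal G$. Since $u_i\in I_i$, we have $\ell_i'(g^\lambda_i)=2\mu_i(g^\lambda_i-u_i)$ for some $\mu_i\ge1$. Thus $g^\lambda$ satisfies the optimality conditions of a weighted least squares problem, and $g_i^\lambda u_i\ge0$ by the first part. Comparison with $f$ gives $\lambda\sum_i\operatorname{dist}(g^\lambda_i,I_i)^2\le m$. Any limit point as $\lambda\to\infty$ has the required properties. ■

## 3. Active Learning Without a Margin

Without a margin, a confidence ball around the least squares fit may contain both signs at every point. We instead keep a confidence set for the conditional means on the sample, and ask which labels are compatible with Lemma 6.

Let $V=\operatorname{span}(\mathcal F\cup\{1\})$, so that $\dim V\le d+2$. Define the class of tests

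$$\mathcal T=\Big\{\frac{h}{\sqrt q},\ \ \operatorname{sgn}(f)\frac{h^2}{q}\ :\ f,h\in V,\ \ q=c+\sum_{l=1}^r h_l^2,\ \ c>0,\ r\ge0,\ h_l\in V\Big\}.$$

On a sequence of $m$ points, call $v\in[-\frac12,\frac12]^m$ *$\rho$-close* to $v'$ if $|\langle T,v-v'\rangle|\le\rho\|T\|$ for all $T\in\mathcal T$. For a large absolute constant $C_0$, set

$$M=\lfloor\log_2(n+1)\rfloor,\qquad n_j=2^{j-1},\qquad p=\lceil\log(5M/\delta)\rceil,\qquad R^2=C_0(d\log n+p).$$

**Definition 7 (Possible Label)** *Given a sample $S=((x_i,y_i))_{i\le m}$, a label $b\in\{\pm1\}$ is possible at $x$ if some $v$ that is $R$-close to $y$ satisfies both of the following.*

1. *Some $g\in\mathcal G$ has $g_iv_i\ge0$ for all $i$ and $\operatorname{sgn}g(x)=b$.*
2. *For every $f\in\mathcal G$, some $g\in\mathcal G$ that is between $f$ and $v$ on $S$ has $b\,g(x)\ge0$.*

**Algorithm 1** Active Learning from Possible Labels

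1. Set $Q_1=\Delta$. Give each point outside $\Delta$ the sign on which $\mathcal G$ agrees.
2. For $j=1,\dots,M$:
   - Receive $n_j$ new instances and query those in $Q_j$. Call the resulting sample $S_j$.
   - Let $Q_{j+1}$ be the set of $x\in Q_j$ at which both labels are possible given $S_j$.
   - Give each $x\in Q_j\setminus Q_{j+1}$ its possible label, or $-1$ if it has none.
3. Choose $\hat g\in\mathcal G$ whose sign makes the fewest mistakes on $S_M$. Return the classifier $\hat\sigma$ that equals $\operatorname{sgn}\hat g$ on $Q_{M+1}$ and the assigned label elsewhere.

**Theorem 8** *Let $\mathcal F$ be convex with pseudo dimension $d$, let $\mathcal D_{\mathcal X}$ be nonatomic, and suppose Assumption 3 holds. Put $B=d\log n+\log(1/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal E_{0\text{-}1}(\hat\sigma)\le\mathcal O\Big(\inf_{0<\gamma\le1/2}\Big\{\frac{B}{n\gamma}+\gamma P_\gamma\Big\}\Big)\quad\text{and}\quad N_n\le\mathcal O\Big(\inf_{0<\gamma\le1/2}\Big\{\frac{dB\log n}{\gamma^2}+nP_\gamma\Big\}\Big).$$

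*If Assumption 4 also holds, then for any fixed $\gamma$ and $0<t<\psi(\gamma)$, the event can be chosen so that in addition*

$$N_n\le\mathcal O\Big(\frac{\theta(\mathcal F,t)\,B\log n}{t^2}+nP_\gamma\Big).$$

*All implied constants are absolute.*

The algorithm takes none of $\gamma$, $\psi$ or $\theta$ as input. Optimizing over $\gamma$ gives the following rates.

**Corollary 9** *Under the hypotheses of Theorem 8, and without Assumption 4, excess risk $\epsilon$ is attained as follows.*

1. *Under Massart noise, $|u|\ge\gamma$ almost surely, with $n=\tilde{\mathcal O}(d/(\gamma\epsilon))$ and $N_n=\tilde{\mathcal O}(d^2/\gamma^2)$.*
2. *Under Tsybakov noise, $\mathbb P[|u|\le a]\le ca^\beta$ for all $a>0$, with*
$$n=\tilde{\mathcal O}\big(d\,\epsilon^{-\frac{\beta+2}{\beta+1}}\big),\qquad N_n=\tilde{\mathcal O}\big(d^{1+\frac{\beta}{\beta+2}}\,\epsilon^{-\frac2{\beta+1}}\big).$$

The Tsybakov rates are those that Ganju et al. (2025) obtain under the realizable margin $\psi(a)=a$, with $\theta$ replaced by its upper bound $d$.

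**Remark 10** Theorem 8 recovers (1) with $\mathsf{comp}=\tilde{\mathcal O}(d)$ for every $\psi$. The label bound is its last assertion, up to taking the scale $t$ strictly below $\psi(\gamma)$.

For the risk bound, fix $\gamma<\frac12$. Let $\gamma_*$ be the infimum of $|u(x)|$ over $x\in\Delta\cap\mathcal X_0$ with $|u(x)|>\gamma$, or $\frac12$ if there is no such point. At such a point, the one-point fit lies between $0$ and $u(x)$. Lemma 6 then gives $\psi(a)\le|u(x)|$ for $a<|u(x)|$, so $\sup_{a>\gamma}a/\psi^2(a)\ge1/\gamma_*$. Now apply the theorem at $\gamma'=\max\{\gamma,\gamma_*/2\}$, for which $P_{\gamma'}=P_\gamma$.

For an efficient algorithm, suppose that we can evaluate $\phi$ and membership in $\Delta$. Suppose also that an oracle minimizes $\sum_i\mu_i(g(x_i)-t_i)^2$ over $\mathcal G$ for positive weights $\mu_i$ and real targets $t_i$. Each call is a convex program over $K$, and two one-point calls suffice to decide membership in $\Delta$.

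**Theorem 11** *Under the hypotheses of Theorem 8, and without Assumption 4, there is an algorithm that makes $\mathcal O(d^2\log^2n)$ oracle calls, apart from membership tests for $\Delta$, and an expected $\mathrm{poly}(n,d)$ arithmetic operations. With probability at least $1-\delta$, for all $\gamma\in(0,\frac12]$,*

$$\mathcal E_{0\text{-}1}(\hat\sigma)\le\mathcal O\Big(\frac{\Lambda^2}{n\gamma}+\gamma P_\gamma\Big),\qquad N_n\le\mathcal O\Big(\frac{\Lambda^2\log n}{\gamma^2}+nP_\gamma\Big),$$

*where $\Lambda^2=d^8(d^3+\log(1/\delta))\,\mathrm{polylog}(nd)$.*

**Proof Idea:** Suppose a fit $f$ is near zero at a point where $|u|$ is large. The residual $u-f$ is then large as well. Moving $f$ toward $u$ changes the loss to first order, and a test with suitable weights detects that change however small $f$ is.

We choose a weighted fit and an ellipsoid around it together, by a fixed point argument. Every move toward a plausible vector of means stays inside the ellipsoid. A trace computation then shows that, among any $m$ points, those whose sign remains undecided have total $|u|$ at most $\mathcal O(R\sqrt{dm})$ (Lemma 14). Exchangeability transfers this bound to the distribution.

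The weights have order $d^2$ parameters, so a direct union bound would lose a factor of $d$. We avoid that loss by writing every test as an average of tests with $\mathcal O(d)$ parameters (Lemma 12).

## 4. Discussion

For convex classes of finite pseudo dimension, correct signs on every region give the realizable exponents with no condition on the confidence of the fits. The following points describe the limits of this result.

1. The pseudo dimension cannot be replaced by $\mathsf{comp}$ and $\theta(\mathcal F,\gamma)$. Split $\mathcal X$ into $d$ cells of equal mass, and let $\mathcal G$ contain all cellwise constant functions bounded by $t$. Sign agreement holds for every cellwise constant $u$, so $\Omega(d)$ labels are needed. Yet both quantities are at most one when $t$ is small enough. For classes with $\mathsf{comp}\ll d$, including nonparametric classes, our results do not supersede (1).

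2. Convexity cannot be dropped from Theorem 8. The indicators of $N$ disjoint cells of mass $1/N$ form a class of pseudo dimension one. Sign agreement holds when $\eta$ is one of them, but excess risk below $1/(2N)$ requires $\Omega(N)$ labels.

3. We do not claim that the power $d^2$ is optimal, and we have not tried to optimize the power $d^{11}$ in Theorem 11. We also leave open the case of a marginal with atoms when sign agreement is known only for deterministic regions.

## References

S. Aiyer, A. Ganju, K. Sridharan, and V. Sriraman. Active and passive learning via regression: Beyond realizability. Manuscript.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.

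I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *STOC*, 2023. arXiv:2212.03008.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

A. Ganju, S. Aiyer, V. Sriraman, and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

S. Hanneke and L. Yang. Surrogate losses in passive and active learning. *Electronic Journal of Statistics*, 2019.

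M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. arXiv:2004.11380, 2020.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, and J. Langford. Active learning for cost-sensitive classification. *JMLR*, 2019.

P. J. Rousseeuw and M. Hubert. Regression depth. *Journal of the American Statistical Association*, 1999.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.

D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics*, 1987.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

Y. Zhu and R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.

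## Appendix A. Proofs for Algorithm 1

For epoch $j$, write

$$m_j=|S_j|,\qquad \bar m_j=n_j\,\mathbb P[x\in Q_j],\qquad Z_j=\mathbb E_x\big[|u(x)|\,\mathbb 1\{x\in Q_{j+1}\}\big].$$

Probability statements about an epoch are conditional on the earlier epochs. Almost surely all sampled points lie in $\mathcal X_0$. We use $\sum_{j\le M}n_j\le n$ and $n_M\ge n/4$.

### A.1. Proof of Main Theorem

Since $m_j$ is binomial with mean $\bar m_j$, we have $\mathbb Ee^{m_j}\le e^{2\bar m_j}$. Thus, except with probability $e^{-p}$,

$$m_j\le2\bar m_j+p.\tag{2}$$

In each epoch we also use Lemma 12 once and Lemma 16 at most twice, and in the last epoch we use one VC bound. The total failure probability is at most $5Me^{-p}\le\delta$. We work on the intersection of these events.

*Number of queries.* Lemmas 14 and 16, with weight $W=|u|$ and $\Gamma(m)=45R\sqrt{dm}$, give

$$Z_j\le\frac{\Lambda\sqrt{\bar m_j+p}}{n_j}\qquad(j\le M),\tag{3}$$

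where $p\le\Lambda^2=\mathcal O(dR^2)=\mathcal O(dB)$. By (2) and Lemma 17, for every $\gamma$,

$$N_n\le4nP_\gamma+M\big(3p+8\Lambda^2/\gamma^2\big).\tag{4}$$

This is the first label bound.

Under Assumption 4, apply Lemmas 15 and 16 with $W=\mathbb 1\{|u|>\gamma\}$. They give

$$\bar m_{j+1}\le n_{j+1}P_\gamma+18eR^2\,\theta(\mathcal F,t)/t^2.$$

Summing and using (2) proves the second label bound.

*Excess risk outside $Q_{M+1}$.* Outside $\Delta$, the assigned label is $\operatorname{sgn}g^*$, which is correct almost surely. Next let $x\in Q_j\cap\mathcal X_0$ with $u(x)\ne0$. By Lemma 12, the vector $v=u$ is $R$-close to $y$. With $b=\operatorname{sgn}u(x)$, it satisfies the first condition of Definition 7 through $g^*$. It satisfies the second by Lemma 6, applied to the sample together with $x$. The Bayes label is therefore possible at $x$, so the assigned labels contribute no excess risk.

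*Excess risk on $Q_{M+1}\subseteq Q_M$.* For $g\in\mathcal G$, consider the pairs $(x,y)$ with $x\in Q_M$ and $\operatorname{sgn}g(x)\neq\operatorname{sgn}g^*(x)$. Let $A_g^+$ contain those on which $g$ misclassifies $y$, and let $A_g^-$ contain the others. Each of these two families has VC dimension at most $d$. The relative VC inequalities (Boucheron et al. (2005), Section 5.1) give, with probability $1-e^{-p}$ and for all sets $A$ in the two families,

$$|\mathbb P(A)-\widehat{\mathbb P}(A)|\le\mathcal O\big(\sqrt{\mathbb P(A)B/n}+B/n\big).$$

Here $\widehat{\mathbb P}$ is the empirical distribution of the last $n_M$ draws.

The excess risk of $\operatorname{sgn}\hat g$ on $Q_M$ is $r=\mathbb P(A^+_{\hat g})-\mathbb P(A^-_{\hat g})$, and the corresponding empirical difference is at most zero. Moreover,

$$\mathbb P(A^+_{\hat g})+\mathbb P(A^-_{\hat g})\le P_\gamma+r/(2\gamma).$$

Hence $r\le\mathcal O(\sqrt{(P_\gamma+r/\gamma)B/n}+B/n)$. The AM-GM inequality gives $r\le\mathcal O(B/(n\gamma)+\gamma P_\gamma)$. ■

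### A.2. Concentration Lemma

We use the following form of Warren's bound (Warren (1968); Goldberg and Jerrum (1995)): $N$ real polynomials of degree at most $D$ in $r$ variables realize at most $(8eDN)^r$ sign patterns in $\{-1,0,1\}^N$.

**Lemma 12** *Fix $x_1,\dots,x_m$ with $m\le n$, and draw their labels independently. With probability at least $1-e^{-p}$, the vector $u$ is $R$-close to $y$.*

**Proof** Put $\xi=y-u$. Let $\mathcal T_5$ be defined like $\mathcal T$, except that $q=h_1^2+\dots+h_5^2$ and $q$ is required to be positive on the sample. This family has at most $7(d+2)$ real parameters and is closed under positive scaling.

Consider its members of unit norm on the sample. The position of $T_i$ relative to a number $a$ is determined by the signs of $f$, $h$, $h^2-a^2q$ and $h^2-|a|q$ at $x_i$. These are polynomials of degree at most two in the parameters. Let $a$ range over the multiples of $1/n$ in $[-1,1]$. Warren's bound yields a $1/n$-net in the maximum norm that consists of unit vectors and has logarithmic size $\mathcal O(d\log n)$.

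Passing to the net changes $\langle\xi,T\rangle$ by at most one. By Hoeffding's inequality and a union bound, with probability $1-e^{-p}$,

$$|\langle\xi,T\rangle|\le(R/\sqrt3)\,\|T\|\qquad\text{for all }T\in\mathcal T_5.\tag{5}$$

Now take any $T\in\mathcal T$. Since $1\in V$, its function $q$ can be written as $\sum_lh_l^2$. Let $\tilde q$ be the sum of the squares of five independent copies of $\sum_lG_lh_l$, where the $G_l$ are independent standard Gaussians. Replacing $q$ by $\tilde q$ gives a random test $\tilde T$, which lies in $\mathcal T_5$ almost surely.

At each point, $\tilde q/q$ has the law of $\chi_5^2$, and

$$\mathbb E(\chi_5^2)^{-1/2}\ge5^{-1/2},\qquad\mathbb E(\chi_5^2)^{-1}=\mathbb E(\chi_5^2)^{-2}=\tfrac13.$$

For either kind of test, it follows that $\mathbb E\tilde T=cT$ with a constant $c\ge\frac13$, and that $\mathbb E\|\tilde T\|^2=\|T\|^2/3$. Averaging (5) over the Gaussians gives $c\,|\langle\xi,T\rangle|\le R\|T\|/3$. ■

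### A.3. Intermediate Lemmas

The next definition does not involve the observed labels.

**Definition 13 (Ambiguous Index)** *In a sequence $x_1,\dots,x_m\in\mathcal X_0$, an index $a$ is $\rho$-ambiguous if both of the following hold.*

1. *There are $g\in\mathcal G$ and $v$ that is $\rho$-close to $u$, with $g_iv_i\ge0$ for all $i$ and $g_a>0$.*
2. *For every $f\in\mathcal G$, there are $v$ that is $\rho$-close to $u$ and $g\in\mathcal G$ between $f$ and $v$, with $f_ag_a\le0$.*

**Lemma 14** *For every such sequence and every $\rho>0$,*

$$\sum_{a\ \rho\text{-ambiguous}}|u_a|\le15\rho\sqrt{dm}.$$

**Proof** Regard $\mathcal G$ as a compact convex subset of $\mathbb R^m$, and let $k\le d$ be the dimension of the span of $\mathcal G-\mathcal G$. We may assume that some index is ambiguous, which forces $k\ge1$. An orthonormal basis of the span gives vectors $c_i\in\mathbb R^k$ with $\sum_ic_ic_i^\top=I$. Each $h$ in the span has coordinates $w\in\mathbb R^k$ with $h_i=\langle w,c_i\rangle$ and $\|w\|=\|h\|$.

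For each ambiguous $a$, fix a witness $(g^{(a)},v^{(a)})$ to the first condition of Definition 13. Put $\kappa=\min_ag^{(a)}_a>0$ and $\tau=\rho\sqrt{d/m}$. Choose $\varepsilon\in(0,\kappa/2]$ so small that

$$(2\varepsilon/\kappa)\,m(2+3\tau)<\rho^2.\tag{6}$$

*Step 1: a fit and an ellipsoid.* For $f\in\mathcal G$ and a positive definite $k\times k$ matrix $A$, define

$$r_i=\sqrt{c_i^\top A^{-1}c_i},\qquad q_i=f_i^2+r_i^2+\varepsilon^2,\qquad\nu_i=\frac{\tau}{\sqrt{q_i}},\qquad H=\sum_i\tau(|u_i|-2\tau)\frac{c_ic_i^\top}{q_i}.$$

We claim that $(f,A)$ can be chosen so that

$$f=\operatorname*{argmin}_{g\in\mathcal G}\sum_i(1+\nu_i)(g_i-u_i)^2,\qquad3\rho^2A=H+\tfrac14I.\tag{7}$$

Put $\lambda=2\tau^2m$. By Cauchy–Schwarz, $c_ic_i^\top\preceq r_i^2A$, so $H\succeq-\lambda A$. Also $H\preceq\frac{\tau}{2\varepsilon^2}I$. Map $(f,A)$ to the pair consisting of the minimizer in (7) and the matrix

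$$\frac{H+\frac14I+\lambda A}{3\rho^2+\lambda}.$$

The minimizer is unique, so this map is continuous. It sends the compact convex set $\mathcal G\times\{A:\alpha I\preceq A\preceq\alpha'I\}$ into itself, where

$$\alpha=\frac1{4(3\rho^2+\lambda)},\qquad\alpha'=\frac{\tau/(2\varepsilon^2)+1/4}{3\rho^2}.$$

Brouwer's theorem gives a fixed point, which satisfies (7). Fix it for the rest of the proof. Note that $q$ is the restriction to the sample of a function allowed in the definition of $\mathcal T$.

*Step 2: an inequality on the boundary of the ellipsoid.* Let $h\in\mathcal G-f$ have coordinates $w$ with $w^\top Aw=1$, and let $v$ be $\rho$-close to $u$. Put

$$s_i=\operatorname{sgn}g^*(x_i),\qquad z_i=h_i/\sqrt{q_i},\qquad\omega_i=1+\nu_i(1-s_iz_i).$$

Since $|h_i|\le r_i$, we have $|z_i|\le1$ and $1\le\omega_i\le1+2\nu_i$. We show that

$$\sum_i\omega_ih_i(v_i-f_i)\le\|h\|^2-\rho^2.\tag{8}$$

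We have $\omega_ih_i=h_i+\tau z_i-\tau s_iz_i^2$. Each of the vectors $h$, $z$ and $(s_iz_i^2)_i$ is a test, and the last has norm at most $\|z\|$. Therefore

$$\sum_i\omega_ih_i(v_i-u_i)\le\rho\|h\|+2\rho\tau\|z\|\le\tfrac12\|h\|^2+\tfrac32\rho^2+\tau^2\|z\|^2.$$

The optimality of $f$ in (7) gives

$$\sum_i(h_i+\tau z_i)(u_i-f_i)\le0.$$

Finally, $s_iu_i=|u_i|$ and $|z_if_i|\le|h_i|$, so

$$-\tau\sum_is_iz_i^2(u_i-f_i)\le-\tau\sum_i|u_i|z_i^2+\tau\sum_i|z_ih_i|\le-\tau\sum_i|u_i|z_i^2+\tfrac14\|h\|^2+\tau^2\|z\|^2.$$

Adding the three displays bounds the left side of (8) by $\frac34\|h\|^2+\frac32\rho^2-w^\top Hw$. By (7), $w^\top Hw=3\rho^2-\frac14\|h\|^2$. This proves (8).

*Step 3: an ambiguous index $a$ has $|f_a|\le r_a$.* Take $g,v$ from the second condition of Definition 13, and let $w$ be the coordinates of $g-f$. Suppose $w^\top Aw>1$. Then for some $t\in(0,1)$, the vector $h=t(g-f)\in\mathcal G-f$ meets the hypothesis of Step 2. Since $f+h$ is between $f$ and $v$, we have $h_i(v_i-f_i)\ge h_i^2$ for every $i$. As $\omega_i\ge1$, this contradicts (8). Hence $w^\top Aw\le1$, and $|f_a|\le|g_a-f_a|\le r_a$.

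*Step 4: an ambiguous index $a$ has $r_a\ge\varepsilon$.* Suppose $r_a<\varepsilon$, and let $(g,v)=(g^{(a)},v^{(a)})$. By Step 3, $g_a-f_a\ge\kappa/2$. Choose $t>0$ so that the coordinates $w$ of $h=t(g-f)$ satisfy $w^\top Aw=1$. Then $t\kappa/2\le h_a\le r_a$, so $t<2\varepsilon/\kappa\le1$ and $h\in\mathcal G-f$. For every $i$,

$$(g_i-f_i)(v_i-f_i)=g_iv_i-f_i(v_i+g_i-f_i)\ge-\tfrac32|f_i|,\qquad\omega_i|f_i|\le\tfrac12+2\tau.$$

The left side of (8) is thus at least $-tm(\frac34+3\tau)$, while $\|h\|^2\le tm$. It follows that $\rho^2\le tm(2+3\tau)$, contrary to (6).

*Step 5: the trace.* Let $\ell_i=r_i^2/q_i\in[0,1]$. By Steps 3 and 4, $\ell_a\ge\frac13$ for every ambiguous $a$. By (7),

$$\sum_i\tau(|u_i|-2\tau)\ell_i=\operatorname{tr}(A^{-1}H)\le3\rho^2d.$$

Therefore $\sum_i|u_i|\ell_i\le3\rho^2d/\tau+2\tau m=5\rho\sqrt{dm}$, which proves the lemma. ■

**Lemma 15** *Under Assumption 4, if $0<t<\psi(\gamma)$, then at most $\rho^2\theta(\mathcal F,t)/t^2$ indices $a$ are $\rho$-ambiguous and have $|u_a|>\gamma$.*

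**Proof** Let $f$ minimize $\|f-u\|^2$ over $\mathcal G$. For such an index, Lemma 6 gives $|f_a|\ge\psi(\gamma)$. Take $g,v$ from the second condition of Definition 13, and put $h=g-f$. Then $|h_a|\ge\psi(\gamma)$, and

$$\|h\|^2\le\langle h,v-f\rangle\le\langle h,u-f\rangle+\rho\|h\|\le\rho\|h\|.$$

Apply Definition 2 to the empirical distribution, with radius $\rho/\sqrt m$ and any scale in $(t,\psi(\gamma))$. ■

**Lemma 16** *Let $W:\mathcal X\to[0,1]$, and let $\Gamma$ be positive and nondecreasing on $(0,\infty)$. Suppose that in every sequence of $m$ points of $\mathcal X_0$, the sum of $W$ over the $3R$-ambiguous indices is at most $\Gamma(m)$. Then, outside an event of probability $e^{-p}$, inequality (2) and the event of Lemma 12 imply*

$$\mathbb E_x\big[W(x)\,\mathbb 1\{x\in Q_{j+1}\}\big]\le e\,\Gamma(2\bar m_j+2p)/n_j.$$

**Proof** Modify Definition 7 by requiring $v$ to be $2R$-close to $u$, in place of $R$-close to $y$. Let $U$ be the set of points of $Q_j\cap\mathcal X_0$ at which both labels are then possible. This set depends only on the unlabeled points. On the event of Lemma 12, it contains $Q_{j+1}\cap\mathcal X_0$. Put $Z=\mathbb E_x[W\mathbb 1_U]$ and $\Gamma_0=\Gamma(2\bar m_j+2p)$.

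Append $p$ independent draws from $\mathcal D_{\mathcal X}$ to the $n_j$ draws of the epoch, and consider the subsequence that lies in $Q_j$. If all the new points lie in $U$, then each of them is $3R$-ambiguous in this subsequence. To see this, use $b=1$ for the first condition of Definition 13, and $b=-\operatorname{sgn}f(x)$ for the second. Extend each witness $(g,v)$ by setting $v=g$ at the new points. This preserves the sign and betweenness requirements, and for every test $T$,

$$|\langle T,v-u\rangle|\le(2R+\sqrt p)\|T\|\le3R\|T\|.$$

For $i\le n_j+p$, let $Y_i=W(x_i)$ if $i$ is ambiguous in the subsequence and the subsequence has length at most $2\bar m_j+2p$. Otherwise let $Y_i=0$. These variables are nonnegative and exchangeable, and their sum is at most $\Gamma_0$. Expand the $p$-th power of the sum and keep the terms with distinct indices. This gives the second inequality in

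$$\mathbb E\big[Z^p\,\mathbb 1\{m_j\le2\bar m_j+p\}\big]\le\mathbb E\prod_{l=1}^pY_{n_j+l}\le(\Gamma_0/n_j)^p.$$

Markov's inequality completes the proof. ■

**Lemma 17** *If (3) holds, then $\bar m_j\le2n_jP_\gamma+p+4\Lambda^2/\gamma^2$ for every $j\le M$ and every $\gamma$.*

**Proof** The claim holds for $j=1$, since $\bar m_1\le1\le p$. Because $\mathbb P[x\in Q_{j+1}]\le P_\gamma+Z_j/\gamma$,

$$\bar m_{j+1}\le n_{j+1}P_\gamma+\frac{2\Lambda}{\gamma}\sqrt{\bar m_j+p}\le n_{j+1}P_\gamma+\frac{\bar m_j+p}{2}+\frac{2\Lambda^2}{\gamma^2}.$$

The claim follows by induction. ■

## Appendix B. Proofs for the Oracle-Efficient Algorithm

We keep the epochs of Algorithm 1 and replace Definition 7 by the labeling rule below. The set $Q_{j+1}$ is the part of $Q_j$ on which the rule abstains. The final classifier predicts $-1$ on $Q_{M+1}$.

Consider an epoch with $m\ge1$ labeled points; if there are none, the rule abstains everywhere. For a large absolute constant $C_1$, put

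$$k=d+1,\qquad J=\lceil8k\log n\rceil+1,\qquad\zeta=C_1\sqrt{m\,(Jk^2\log(nJ)+p)}.$$

We use Proposition 7.1 of Diakonikolas et al. (2023), with accuracy $\frac12$. Given a multiset of nonzero vectors in $\mathbb R^k$, a randomized strongly polynomial algorithm finds a subspace $\mathcal L$ of dimension $k'\ge1$ and a linear map $A:\mathcal L\to\mathbb R^{k'}$ with two properties. At least a $k'/k$ fraction of the vectors lie in $\mathcal L$. The normalized images of those vectors have average outer product at least $I/(2k')$. Both properties can be checked, so we repeat the algorithm until it succeeds.

Note that $\phi\ne0$ on $\Delta$. To *normalize* a nonempty set $U\subseteq[m]$, apply this result to $(\phi(x_i))_{i\in U}$ and define

$$\mathcal X'=\{x\in\Delta:\phi(x)\in\mathcal L\},\quad U'=\{i\in U:x_i\in\mathcal X'\},\quad\mu(x)=\frac1{\|A\phi(x)\|},\quad z(x)=\mu(x)A\phi(x).$$

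Then

$$|U'|\ge\frac{|U|}k,\qquad\sum_{i\in U'}z_iz_i^\top\succeq\frac{|U|}{2k}I.\tag{9}$$

Each $g$ in the span of $\mathcal G$ has a unique $w_g\in\mathbb R^{k'}$ with $\mu g=\langle w_g,z\rangle$ on $\mathcal X'$. Write $\hat L(g)=\frac12\sum_{i\in U'}\mu_i(g_i-y_i)^2$, and define $L$ in the same way with $u$ in place of $y$.

**Algorithm 2** Labeling Rule for One Epoch

Each pass starts with $U=[m]$ and builds a decision list. While $U$ is nonempty, it normalizes $U$, appends one rule, and deletes from $U$ the points covered by that rule. A list abstains where no rule applies.

*Pass 1 (guess signs).*

1. Let $g$ minimize $\hat L(g)-2\sqrt k\,\zeta\|w_g\|_\infty$ over $\mathcal G$.
2. Predict $\operatorname{sgn}g$ on $\{x\in\mathcal X':\langle w_g,z(x)\rangle^2\ge\|w_g\|^2/(4k)\}$.

Call the resulting list $\sigma$.

*Pass 2 (certify or abstain).*

1. Let $f$ minimize $\hat L$ over $\mathcal G$, and put $b(x)=\mu(x)|f(x)|$. Let $b_*$ be the $\lceil|U|/(4k)\rceil$-th largest of the values $b_i$, $i\in U'$.
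2. Put $U''=\{i\in U':b_i\le b_*\}$ and $\hat H=\sum_{i\in U''}\sigma_iy_iz_iz_i^\top$.
3. If $\hat H\succ3\zeta I$, predict $\operatorname{sgn}f$ on $\{x\in\mathcal X':b(x)\ge b_*\}$.
4. Otherwise, choose a unit vector $o$ with $o^\top\hat Ho\le3\zeta$, and abstain on $\{x\in\mathcal X':b(x)\le b_*,\ \langle o,z(x)\rangle^2\ge1/(8k)\}$.

Return the list built in Pass 2.

### B.1. Proof of Theorem 11

We first bound the number of rounds. By (9), each rule of Pass 1 covers at least $|U|/(4k)$ points. In Pass 2, fewer than $|U|/(4k)$ points lie in $U'\setminus U''$, so

$$\sum_{i\in U''}z_iz_i^\top\succeq\frac{|U|}{4k}I.\tag{10}$$

An abstaining rule therefore covers at least $|U|/(8k)$ points, and a predicting rule covers at least $|U|/(4k)$. Each pass ends within $J$ rounds.

The minimization in Pass 1 is the best of at most $2k$ problems, one for each signed coordinate of $w_g$. Write a coordinate vector as $\sum_{i\in U'}\alpha_iz_i$. The corresponding problems are weighted least squares with targets $y_i\pm2\sqrt k\,\zeta\alpha_i$. Hence the total number of oracle calls is at most $MJ(2k+1)=\mathcal O(d^2\log^2n)$.

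We now turn to the statistical bounds. By Lemma 20, assigned labels contribute no excess risk. Lemmas 18 and 20 give

$$\mathbb E_{\mathcal D_{Q_j}}\big[|u|\mathbb 1_{Q_{j+1}}\big]\le\frac{129k^2J^2\zeta}{m_j}=\frac{\Lambda}{2\sqrt{m_j}},\qquad\Lambda:=258\,C_1k^2J^2\sqrt{Jk^2\log(nJ)+p}.$$

If $\bar m_j\ge8p$, then $m_j\ge\bar m_j/2$ except with probability $e^{-p}$, and (3) follows. If $\bar m_j<8p$, then (3) follows from $Z_j\le\bar m_j/(2n_j)$. Including (2), the total failure probability is at most $4Me^{-p}\le\delta$.

Lemma 17 now gives the label bound (4). It also gives

$$\mathcal E_{0\text{-}1}(\hat\sigma)\le2Z_M\le\frac{\gamma(\bar m_M+p)+\Lambda^2/\gamma}{n_M}\le2\gamma P_\gamma+\mathcal O\Big(\frac{\Lambda^2}{n\gamma}\Big).\qquad■$$

### B.2. Concentration Lemma

**Lemma 18** *Put $\xi=y-u$. Conditionally on $m$, with probability at least $1-2e^{-p}$, in every round and for every unit vector $o$,*

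$$\Big|\sum_{i\in U'}\xi_i\langle o,z_i\rangle\Big|\le\zeta,\qquad\text{and in Pass 2}\qquad\Big|\sum_{i\in U''}\xi_i\sigma_i\langle o,z_i\rangle^2\Big|\le\zeta.\tag{11}$$

*On the same event,*

$$m\,\mathbb E_{\mathcal D_{Q_j}}\big[|u|\mathbb 1_{Q_{j+1}}\big]\le\sum_{i:\,x_i\in Q_{j+1}}|u_i|+\zeta.$$

**Proof** Consider all decision lists with values in $\{-1,0,1\}$ and at most $2J+2$ rules, where each rule is a conjunction of at most three polynomial inequalities of degree at most two in $\phi(x)$. This fixed class represents $\sigma$, the indicators of $U'$ and $U''$ on the sample, and the indicator of the final abstention set.

The multipliers of $\xi_i$ in (11) are products of at most two such lists with the first or second power of $\langle o,A\phi\rangle/\|A\phi\|$. Here we extend $A$ to a $k\times k$ matrix and set $0/0=0$. These products are bounded by one, and are described by $\mathcal O(Jk^2)$ real parameters and $\mathcal O(J)$ bits. Comparing the value at a point with a threshold requires the signs of $\mathcal O(J)$ polynomials of degree at most four in the parameters.

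As in Lemma 12, Warren's bound gives a $1/n$-net on the sample of logarithmic size $\mathcal O(Jk^2\log(nJ))$. Hoeffding's inequality then proves (11), uniformly over this class.

The same count bounds the logarithm of the growth function of the abstention sets. Given $m$, the sample is i.i.d. from $\mathcal D_{Q_j}$. Symmetrization and the bounded differences inequality, applied to the indicators of these sets multiplied by the fixed function $|u|$, prove the last assertion. ■

### B.3. Intermediate Lemmas

Both lemmas below are stated on the event of Lemma 18.

**Lemma 19** *The list from Pass 1 satisfies $\sum_i|u_i|\,\mathbb 1\{\sigma_i\ne\operatorname{sgn}u_i\}\le6kJ\zeta$.*

**Proof** Fix a round, and let $g$ be its minimizer. For any $g'\in\mathcal G$, optimality and (11) give

$$
\begin{aligned}
L(g)-L(g')&\le2\sqrt k\,\zeta\big(\|w_g\|_\infty-\|w_{g'}\|_\infty\big)+\zeta\|w_g-w_{g'}\|\\
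&\le\sqrt k\,\zeta\big(3\|w_g\|_\infty-\|w_{g'}\|_\infty\big).
\end{aligned}\tag{12}
$$

Suppose $w_g\ne0$. By Lemma 6, choose $g'$ between $g$ and $u$ with $g_i'u_i\ge0$ for all $i$. Passing from $g$ to $g'$ increases no term of $L$. A term with $g_iu_i<0$ decreases by at least $\mu_i|g_iu_i|$. Hence

$$\sum_{i\in U':\,g_iu_i<0}|u_i|\,|\langle w_g,z_i\rangle|\le3\sqrt k\,\zeta\|w_g\|.$$

Covered points have $|\langle w_g,z_i\rangle|\ge\|w_g\|/(2\sqrt k)$, so this round contributes at most $6k\zeta$.

Suppose instead that $w_g=0$, and take $g'=(1-t)g+tg^*$. Since $g_i^*u_i\ge0$, we have $L(g)-L(g')\ge-\mathcal O(t^2)$ as $t\downarrow0$. Then (12) forces $w_{g^*}=0$. Both $g$ and $g^*$ vanish on $\mathcal X'$, so the round contributes nothing. Summing over at most $J$ rounds proves the lemma. ■

**Lemma 20** *Every prediction of Pass 2 at a point $x\in\mathcal X_0$ with $u(x)\ne0$ is correct. The sum of $|u_i|$ over the sample points on which Pass 2 abstains is at most $128k^2J^2\zeta$.*

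**Proof** In a predicting round, (11) gives, for every unit vector $o$,

$$\sum_{i\in U''}|u_i|\langle o,z_i\rangle^2\ge o^\top\hat Ho-\zeta>2\zeta.\tag{13}$$

Let $x\in\mathcal X_0$ be covered by the rule of this round.

*Case 1: $b_*>0$.* By Lemma 6, choose $g\in\mathcal G$ between $f$ and $u$ on the sample, with $g(x)u(x)\ge0$. Put $h=g-f$. The optimality of $f$ and (11) give

$$\sum_{i\in U'}\mu_i|h_i|\,|u_i-f_i|=\sum_{i\in U'}\mu_ih_i(u_i-f_i)\le\zeta\|w_h\|.\tag{14}$$

Suppose $\|w_h\|\ge b_*$, and let $a_i=|\langle w_h,z_i\rangle|/\|w_h\|\in[0,1]$. For $i\in U''$ we have $|h_i|\ge a_ib_i/\mu_i=a_i|f_i|$. Thus

$$|u_i-f_i|\ge|h_i|\ge a_i|f_i|,\qquad|u_i-f_i|\ge a_i(|u_i|-|f_i|).$$

Adding these gives $|u_i-f_i|\ge a_i|u_i|/2$. By (14), $\sum_{i\in U''}a_i^2|u_i|\le2\zeta$, contrary to (13).

Therefore $\|w_h\|<b_*$, and $\mu(x)|h(x)|<b_*\le\mu(x)|f(x)|$. The values $f(x)$ and $g(x)$ are nonzero and have the same sign, so the prediction is correct.

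*Case 2: $b_*=0$.* By (10), $w_f=0$. The optimality of $f$ gives $\sum_{i\in U'}\mu_ig_i^*y_i\le0$. Since $g_i^*u_i\ge0$, inequality (11) implies

$$\sum_{i\in U'}|u_i|\,|\langle w_{g^*},z_i\rangle|\le\zeta\|w_{g^*}\|.$$

This contradicts (13) unless $w_{g^*}=0$. Hence $\operatorname{sgn}f(x)=\operatorname{sgn}g^*(x)$, and the prediction is again correct.

Finally, consider an abstaining round with vector $o$. By (11) and Lemma 19,

$$\sum_{i\in U''}|u_i|\langle o,z_i\rangle^2\le o^\top\hat Ho+\zeta+12kJ\zeta\le16kJ\zeta.$$

Each covered point has $\langle o,z_i\rangle^2\ge1/(8k)$, so the round contributes at most $128k^2J\zeta$. There are at most $J$ rounds. ■
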